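# Maximum Lifetime Problems in Wireless Networks: A Short Proof for Single Topology and a Correction for Multiple Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wireless network is a directed graph in which every transmission along an edge drains the battery of its tail. Its lifetime $k^*$ is the largest number of Broadcast, Convergecast or Mixedcast rounds that the batteries support. The main theorem of Nutov and Segal states that $\lfloor k^*/\beta^2\rfloor$ rounds can be found in polynomial time, for explicit constants $\beta$, both when all rounds of a kind use one tree (Single Topology) and when the trees may vary (Multiple Topology). We give a short proof of the Single Topology half, including its min-cost version, with $\beta$ in place of $\beta^2$. We show that the Multiple Topology half is false as stated unless P = NP, even if its constants are replaced by larger ones. We then prove that half under an added hypothesis: one transmission uses at most a fraction $15/16$ (Convergecast), $11/24$ (Broadcast) or $8/25$ (Mixedcast) of the sender's battery.

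**Index terms:** Network lifetime, Arborescence packing, Iterative rounding, Hardness of approximation.

## 1 Introduction

Battery-powered networks repeatedly distribute messages from a base station and collect data at it. The choice of routing trees determines how long they can keep doing so. This paper revisits the approximation theorem of Nutov and Segal [16] for this problem. We give a short proof of one half, show that the other half needs an additional hypothesis unless P = NP, and prove it under such a hypothesis.

### 1.1 The model

We use the model of [16]. Links are directed, a node pays separately for each message it sends, receiving is free, and messages are indivisible. Data is aggregated on its way to the root, so each non-root node sends one message per Convergecast round. As in [16], transmission energies are arbitrary non-negative numbers.

### 1.2 Formal definition of the problems

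An instance is a loopless directed graph $G=(V,E)$ with a root $r$, edge-weights $w(e)$ and battery capacities $b(v)$. After scaling, these are non-negative integers. We write $\delta(S)$ and $\delta^{in}(S)$ for the sets of edges leaving and entering a node set $S$.

**Definition 1.1** *An* out-arborescence *is a spanning tree directed away from $r$, and an* in-arborescence *is one directed towards $r$. The* load *that a vector $x\in\mathbb{R}^E$ puts on a node $v$ is*
$$W_x(v)=\sum_{e\in\delta(v)}w(e)x(e).$$
*A collection of subgraphs is* feasible *if $W_x(v)\le b(v)$ for all $v$, where $x(e)$ counts the members containing $e$.*

A *solution of value $k$* is a feasible collection consisting of:

- **Broadcast:** $k$ out-arborescences.
- **Convergecast:** $k$ in-arborescences.
- **Mixedcast:** $k$ out-arborescences and $\gamma k$ in-arborescences, for a given integer $\gamma\ge0$.

In the *Single Topology* version, arborescences of the same direction must coincide. In the *Multiple Topology* version they may differ. A solution is output as a list of arborescences with multiplicities.

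Let $k^*$ be the largest value of a solution. If the edges of weight zero contain the required arborescences, the lifetime is infinite. We exclude this trivial case, and then $k^*\le\sum_v b(v)$.

In the *min-cost version* we are also given edge-costs $c(e)\ge 0$ and an integer $k\le k^*$. We write $\mathrm{opt}(k)$ for the least total cost of a solution of value $k$.

**Definition 1.2** *An instance is* $\eta$-bounded *if $w(e)\le\eta\, b(v)$ for every node $v$ and every $e\in\delta(v)$.*

Deleting the edges that can never be used makes any instance $1$-bounded.

### 1.3 Previous work

Theorem 1.1 of [16] asserts a polynomial time algorithm that finds a solution of value at least $\lfloor k^*/\beta^2\rfloor$. In the min-cost version it asserts value at least $\lfloor k/\beta^2\rfloor$ at cost at most $\mathrm{opt}(k)$. For Convergecast, Broadcast and Mixedcast respectively, the constants are $\beta=1,5,6$ in Single Topology and $\beta=4,6,10$ in Multiple Topology.

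The argument in [16] imports several rounding theorems of Nutov [14]. It applies them once in the algorithm and again in a scaling lemma [16, Lemma 3.2]. The lemma concerns a graph with $k$ edge-disjoint paths from every node to $r$. It claims that for each $\ell\le k$, some spanning subgraph has $\ell$ such paths and has all loads at most $\beta\ell/k$ times the original ones.

This lemma is false. Take a complete digraph on $k>\beta$ nodes with zero weights, and join each node to $r$ by an edge of weight $1$. Each of these nodes has load $1$ and has $k$ edge-disjoint paths to $r$. Yet every in-arborescence puts load $1>\beta/k$ on some node. The obstacle is that the rounding error depends on the weight of a single edge, which does not shrink when the solution is scaled down.

Our tools have the following origins.

- Iterative rounding, with uncrossing and the counting of edge ends, is due to Jain [11].
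- Dropping degree constraints is due to Lau, Naor, Salavatipour and Singh [12]. For directed graphs with unit weights, see [2, 6, 15].
- The closest result to our Broadcast rounding is Nutov's weighted version [14], which loses factors $3$ in cost and $6$ in load. Our count is a variant of this method.
- Rounding along a list sorted by weight comes from Shmoys and Tardos [18].
- The conflict between one large use and many small uses of a resource, which drives our Convergecast reduction, is familiar from max-min allocation [3]. Amplifying a gap along a recursive tree is familiar from [10].

### 1.4 Our contributions

We do not prove the theorem of [16] in its full stated form: by Theorem 1.3 below, it implies P = NP. Its Single Topology half holds without restriction and with better constants.

**Theorem 1.1** *In the Single Topology version, a solution of value at least $\lfloor k^*/\beta\rfloor$ can be found in polynomial time, where $\beta=1$ for Convergecast, $\beta=5$ for Broadcast and $\beta=6$ for Mixedcast. In the min-cost version, a solution of value $\lfloor k/\beta\rfloor$ and cost at most $\mathrm{opt}(k)$ can be found in polynomial time.*

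The Multiple Topology half holds when no single transmission is too expensive.

**Theorem 1.2** *For $\eta$-bounded instances of the Multiple Topology version, a solution of value at least $\lfloor\sigma k^*\rfloor$ can be found in polynomial time, where:*

- *$\sigma=1-\eta$ for Convergecast, provided $\eta<1$;*
- *$\sigma=(1-2\eta)/3$ for Broadcast, provided $\eta<1/2$;*
- *$\sigma=(1-3\eta)/4$ for Mixedcast, provided $\eta<1/3$.*

*In the min-cost version, under the same hypotheses, a solution of value $\lfloor\sigma k\rfloor$ and cost at most $\mathrm{opt}(k)$ can be found in polynomial time.*

Taking $\eta=15/16$, $11/24$ and $8/25$ gives the ratios $1/16$, $1/36$ and $1/100$ of [16]. The next theorem shows that some hypothesis is needed, and that the thresholds $1$ and $1/2$ cannot be raised.

**Theorem 1.3** *Let $\rho\ge1$ be a constant. Unless* P = NP*, no polynomial time algorithm always finds a solution of value at least $\lfloor k^*/\rho\rfloor$ for Multiple Topology Convergecast, Broadcast or Mixedcast. For Broadcast and Mixedcast this holds even on $\eta$-bounded instances, for any fixed $\eta>1/2$.*

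| | Convergecast | Broadcast | Mixedcast |
|---|---|---|---|
| Single Topology, all instances | $k^*$ | $\lfloor k^*/5\rfloor$ | $\lfloor k^*/6\rfloor$ |
| Multiple Topology: ratio of [16] holds | $\eta\le 15/16$ | $\eta\le 11/24$ | $\eta\le 8/25$ |
| Multiple Topology: some constant ratio | $\eta<1$ | $\eta<1/2$ | $\eta<1/3$ |
| Multiple Topology: no constant ratio unless P = NP | $\eta=1$ | $\eta>1/2$ | $\eta>1/2$ |

Table 1: Our results. The last three rows concern $\eta$-bounded instances with $\eta$ fixed.

The proofs of Theorems 1.1 and 1.2 are shorter than the route through [14, 16] for three reasons. We scale the fractional solution and round it once, so no scaling lemma is needed. One count of edge ends serves both topologies. Convergecast needs no iterative rounding at all. We use no result on degree constrained network design as a black box.

Section 2 proves the rounding theorem, and Section 3 derives Theorems 1.1 and 1.2. Section 4, which is independent of both, proves Theorem 1.3. Section 5 concludes.

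## 2 Weighted Degree Constrained Rounding

**Definition 2.1** *A* cut *is a non-empty subset of $V\setminus\{r\}$. A vector $x\ge0$ is* $\ell$-outconnected *if $x(\delta^{in}(S))\ge\ell$ for every cut $S$, and* $\ell$-inconnected *if $x(\delta(S))\ge\ell$ for every cut $S$. Here $x(A)=\sum_{e\in A}x(e)$.*

We use three classical facts.

- **Arborescence packing** [5, 7]. Given an integral $\ell$-outconnected vector $z$, one can find in polynomial time $\ell$ out-arborescences, listed with multiplicities, that use each edge $e$ at most $z(e)$ times. The same holds for $\ell$-inconnected vectors and in-arborescences.
- **Polymatroid intersection** [4, 17]. The intersection of two integral polymatroids has integral vertices.
- **Linear programming** [9]. An optimal vertex of a rational linear program with a polynomial time separation routine can be found in polynomial time. All cut constraints below are separated by minimum cut computations.

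Let $\mu(v)$ be the largest weight of an edge leaving $v$, or $0$ if there is none.

**Theorem 2.1** *Let $\ell$ be a positive integer and let $x\ge 0$ be rational.*

*(i) If $x$ is $\ell$-outconnected, one can find in polynomial time an integral $\ell$-outconnected $z$ such that*
$$c\cdot z\le3\,c\cdot x\qquad\text{and}\qquad W_z(v)\le3W_x(v)+2\mu(v)\quad\text{for all }v.$$

*(ii) If $x$ is $\ell$-inconnected, $x(\delta(r))=0$, and $x(\delta(v))=\ell$ for all $v\ne r$, one can find in polynomial time an integral $\ell$-inconnected $z$ such that*
$$c\cdot z\le c\cdot x\qquad\text{and}\qquad W_z(v)\le W_x(v)+\mu(v)\quad\text{for all }v.$$

### 2.1 Broadcast

We maintain a set $F$ of undecided edges and a vector $y\ge 0$ that is integral outside $F$. Let $B$ be the set of nodes that are tails of at least three edges of $F$. Holding the coordinates outside $F$ fixed, define the polytope $P_F$ by

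$$\begin{array}{rcll}
y(\delta^{in}(S)\cap F)+3\,y(\delta^{in}(S)\setminus F)&\ge&3\ell&\text{for all cuts }S,\\
W_y(v)&\le&3W_x(v)&\text{for all }v\in B,\\
0\ \le\ y(e)&\le&1&\text{for all }e\in F.
\end{array}$$

**Lemma 2.2** *If $F\neq\emptyset$, every vertex $y$ of $P_F$ has $y(e)\in\{0,1\}$ for some $e\in F$.*

**Proof of Theorem 2.1(i):** Start with $F=\{e:x(e)<1/3\}$. Put $y(e)=3x(e)$ on $F$ and $y(e)=\lceil x(e)\rceil$ elsewhere. Then $y\le3x$ and $y\in P_F$.

While $F\ne\emptyset$, replace $y$ by a cheapest vertex of $P_F$ and remove from $F$ an edge given by Lemma 2.2. The removal keeps $y$ feasible, since it can only raise coefficients in the cut constraints and shrink $B$. Hence the cost never increases. After at most $|E|$ steps $F$ is empty, and $z=y$ is integral and $\ell$-outconnected.

At the first moment when $v\notin B$, we have $W_y(v)\le3W_x(v)$. From then on, at most two edges leaving $v$ change their value, each by at most $1$. $\square$

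**Proof of Lemma 2.2:** Suppose that $y\in P_F$ has $0<y(e)<1$ for all $e\in F$. We show that $y$ is not a vertex.

Write $F(S)=\delta^{in}(S)\cap F$, and call a cut *tight* if its constraint holds with equality. For a tight cut $S$, the number $y(F(S))$ is a multiple of $3$. Also,

$$\text{if }\ \emptyset\ne A\subseteq F\ \text{ and }y(A)\text{ is a multiple of }3,\ \text{ then }|A|\ge4.\tag{1}$$

Two sets *cross* if they intersect and neither contains the other. Let $\mathcal M$ be a maximal family of pairwise non-crossing tight cuts. Form $\mathcal L\subseteq\mathcal M$ by keeping one cut $S$ for each distinct non-empty set $F(S)$.

*Step 1: $|\mathcal L|+|B|<|F|$.* Let $t(v)$ be the number of edges of $F$ incident to $v$, minus $2$ if $v\in B$. Put $t(X)=\sum_{v\in X}t(v)$, so that $t(V)=2|F|-2|B|$. Since $j-2\ge j/3$ for $j\ge3$, every node set $X$ satisfies

$$t(X)\ \ge\ |\{e\in F:\text{head of }e\text{ in }X\}|+\tfrac13\,|\{e\in F:\text{tail of }e\text{ in }X\}|.\tag{2}$$

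By (1) and (2), $t(S)\ge4$ for every $S\in\mathcal L$.

Now let $R\subsetneq S$ be members of $\mathcal L$. The edges of $A=F(S)\setminus F(R)$ have their heads in $S\setminus R$. The edges of $A'=F(R)\setminus F(S)$ have their tails there. These two sets are not both empty, and $y(A)-y(A')$ is a multiple of $3$. So either both are non-empty, or by (1) one of them has at least four edges. In both cases (2) gives $t(S\setminus R)\ge4/3$. As $t$ is integral, $t(S\setminus R)\ge2$.

It follows by induction that if $S\in\mathcal L$ contains $p$ members of $\mathcal L$, counting itself, then $t(S)\ge2p+2$. Indeed, consider the maximal members properly contained in $S$.

- If there are none, then $p=1$ and $t(S)\ge4$.
- If there is one, it contributes at least $2p$, and the rest of $S$ contributes at least $2$.
- If there are two or more, they are disjoint and contribute at least $2(p-1)+4$.

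Summing over the maximal members of $\mathcal L$ gives $t(V)>2|\mathcal L|$. If $\mathcal L$ is empty, the same inequality follows from (2). This proves Step 1.

*Step 2: a direction of movement.* By Step 1, some vector $d\ne0$ supported on $F$ has $W_d(v)=0$ for all $v\in B$ and $d(F(S))=0$ for all $S\in\mathcal L$. The latter then holds for all $S\in\mathcal M$. The standard uncrossing argument, which we include, shows that it holds for all tight cuts.

Suppose not, and choose a tight cut $X$ with $d(F(X))\ne0$ that crosses the fewest members of $\mathcal M$. By maximality of $\mathcal M$, it crosses some $S\in\mathcal M$. Let $D$ be the set of edges between $X\setminus S$ and $S\setminus X$, in either direction. Every $g\in\mathbb R^E$ satisfies

$$g(\delta^{in}(X))+g(\delta^{in}(S))=g(\delta^{in}(X\cap S))+g(\delta^{in}(X\cup S))+g(D).$$

Taking $g=y$ on $F$ and $g=3y$ elsewhere shows that the cuts $X\cap S$ and $X\cup S$ are tight and that $D\cap F=\emptyset$. Taking $g=d$ then shows that $d(F(X\cap S))\ne0$ or $d(F(X\cup S))\ne0$. A member of $\mathcal M$ that crosses either of these cuts also crosses $X$, while $S$ crosses neither. This contradicts the choice of $X$.

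Hence $y\pm\varepsilon d\in P_F$ for small $\varepsilon>0$, and $y$ is not a vertex. $\square$

### 2.2 Convergecast

**Proof of Theorem 2.1(ii):** Sort the edges leaving each node $v$ by non-increasing weight, and let $E_{v,j}$ consist of the first $j$ of them. Let $E[X]$ be the set of edges with both ends in $X$. Define

$$\begin{aligned}
P_1&=\{y\ge0:\ y(E[X])\le\ell(|X|-1)\ \text{ for all }\emptyset\ne X\subseteq V\},\\
P_2&=\{y\ge0:\ y(E_{v,j})\le\lceil x(E_{v,j})\rceil\ \text{ for all }v,j\}.
\end{aligned}$$

Both are integral polymatroids: $P_1$ is $\ell$ times the forest polytope, and $P_2$ is given by integer bounds on disjoint chains of sets. So the face $Q$ of $P_1\cap P_2$ on which $y(E)=\ell(|V|-1)$ has integral vertices.

We claim that $Q$ is the set of $\ell$-inconnected vectors in $P_2$. A vector $y\in P_2$ has $y(\delta(r))=0$ and $y(\delta(v))\le\ell$ for $v\ne r$. If $y$ lies in $Q$ or is $\ell$-inconnected, all these inequalities are equalities. Given the equalities, the constraints of $P_1$ with $r\in X$ hold automatically. For a cut $S$ we have $y(E[S])=\ell|S|-y(\delta(S))$, so its constraint in $P_1$ says exactly that $y(\delta(S))\ge\ell$. This proves the claim.

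Thus $x\in Q$, and a cheapest vertex $z$ of $Q$ is integral, is $\ell$-inconnected, and costs at most $c\cdot x$. Let $w_1\ge\dots\ge w_p$ be the weights of the edges leaving $v$, and put $w_{p+1}=0$. Then

$$W_z(v)=\sum_{j=1}^p(w_j-w_{j+1})\,z(E_{v,j})\le\sum_{j=1}^p(w_j-w_{j+1})\big(x(E_{v,j})+1\big)=W_x(v)+\mu(v).\qquad\square$$

## 3 Proof of Theorems 1.1 and 1.2

For each $k\ge1$ we describe a procedure that either fails or returns a solution of value $\lfloor k/\beta\rfloor$ (respectively $\lfloor\sigma k\rfloor$). When $k\le k^*$ it does not fail, and its solution costs at most $\mathrm{opt}(k)$.

This proves the min-cost statements. For the maximization statements, regard $0$ as a success and $1+\sum_vb(v)$ as a failure. Binary search finds $k$ with success at $k$ and failure at $k+1$, and then $k\ge k^*$.

When $k\le k^*$, write $\mathrm{opt}(k)=C_{out}+C_{in}$, splitting the cost of an optimal solution between its out-arborescences and its in-arborescences. For Mixedcast we assume $\gamma\ge1$, since $\gamma=0$ is Broadcast. We use the linear program

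$$\min\{c\cdot x:\ x\text{ is }k\text{-outconnected},\ W_x(v)\le b(v)\text{ for all }v\}.\tag{3}$$

If $k\le k^*$, the out-arborescences of the optimal solution give a feasible point of cost $C_{out}$. A procedure fails if a linear program or arborescence problem that it solves is infeasible.

**Proof of Theorem 1.1:**

*Convergecast.* An in-arborescence can be used $k$ times exactly when each of its edges $e=vu$ has $w(e)\le b(v)/k$. Return $k$ copies of a cheapest in-arborescence made of such edges.

*Broadcast.* Delete every edge $e=vu$ with $w(e)>b(v)/k$, since no tree used $k$ times contains one. Solve (3) in the remaining graph, and apply Theorem 2.1(i) to $x/k$ with $\ell=1$. The support of $z$ contains an out-arborescence $T$ with loads at most $3b(v)/k+2b(v)/k$ and cost at most $3C_{out}/k$. Return $\lfloor k/5\rfloor$ copies of $T$.

*Mixedcast.* Compute $T$ as for Broadcast. Compute an in-arborescence $T'$ as for Convergecast, with $\gamma k$ in place of $k$. For $\ell=\lfloor k/6\rfloor$, return $\ell$ copies of $T$ and $\gamma\ell$ copies of $T'$. The load on $v$ is at most $(5\ell/k+\ell/k)\,b(v)\le b(v)$. The cost is at most $(3C_{out}+C_{in})\,\ell/k\le\mathrm{opt}(k)$. $\square$

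**Proof of Theorem 1.2:** Put $\ell=\lfloor\sigma k\rfloor$. If $\ell=0$, return the empty collection.

*Broadcast.* Solve (3), apply Theorem 2.1(i) to $(\ell/k)x$, and pack $\ell$ out-arborescences into $z$. As $\mu(v)\le\eta\, b(v)$, the loads are at most $(3\sigma+2\eta)\,b(v)$. The cost is at most $3\sigma C_{out}$.

*Convergecast.* Solve the analogue of (3) for $k$-inconnected vectors, adding the valid constraints $x(\delta(r))=0$ and $x(\delta(v))=k$ for $v\ne r$. Apply Theorem 2.1(ii) to $(\ell/k)x$, and pack $\ell$ in-arborescences. The loads are at most $(\sigma+\eta)\,b(v)$, and the cost is at most $\sigma C_{in}$.

*Mixedcast.* Run both procedures, the second with $\gamma k$ and $\gamma\ell$ in place of $k$ and $\ell$. The loads add up to at most $(4\sigma+3\eta)\,b(v)$, and the costs to at most $3\sigma C_{out}+\sigma C_{in}$.

In each case the choice of $\sigma$ makes the load bound equal to $b(v)$ and the cost bound at most $\mathrm{opt}(k)$. $\square$

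## 4 Proof of Theorem 1.3

We reduce from Independent Set, using the following result of Alon, Feige, Wigderson and Zuckerman.

**Theorem 4.1 ([1])** *For every constant $C$ there is a constant $\Delta$ such that it is NP-hard to approximate, within a factor $C$, the independence number of graphs of maximum degree at most $\Delta$.*

Let $\Gamma$ be such a graph, with $n$ vertices, $m\ge 1$ edges and independence number $\alpha$. Isolated vertices can be counted separately, so we assume there are none.

Suppose that an algorithm returns a solution of value $\ell\ge\lfloor k^*/\rho\rfloor$. If $k^*\ge1$, then $\ell'=\max\{\ell,1\}$ satisfies $\ell'\le k^*<\rho(\ell+1)\le2\rho\ell'$. So it suffices to build, in polynomial time, instances whose optimum is a known multiple of a number in $[\alpha,2\alpha]$. The algorithm then approximates $\alpha$ within $4\rho$, and Theorem 4.1 applies.

### 4.1 Broadcast and Mixedcast

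Given $\eta>1/2$, choose a positive integer $q$ with $q/(2q-1)\le\eta$. All batteries equal $2q-1$. The network consists of:

- the root $r$, a hub $h$, and one node for each edge $f$ of $\Gamma$;
- for each vertex $u$ of $\Gamma$, a directed path $\Pi_u$ from $r$ to $h$, whose inner nodes are the triples $(u,f,i)$ with $f$ incident to $u$ and $1\le i\le n$, in any order;
- an edge from each inner node $(u,f,i)$ to the node $f$;
- an edge from $h$ to each inner node.

Edges leaving $r$ or $h$ have weight $0$, and all others have weight $q$. The instance is $\eta$-bounded. A collection is feasible exactly when each inner node transmits at most once in total.

**Lemma 4.2** *The Multiple Topology Broadcast optimum of this instance is $\alpha$.*

**Proof:** Take a solution of value $k\ge1$. Each of its arborescences reaches $h$ along some path $\Pi_u$, and this exhausts all inner nodes of $\Pi_u$. So the paths used in this way correspond to a set $I$ of $k$ distinct vertices. If both ends of an edge $f$ were in $I$, no node could transmit to $f$. Hence $I$ is independent.

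Conversely, let $I=\{u_1,\dots,u_\alpha\}$ be independent. The $i$th arborescence uses $\Pi_{u_i}$ and reaches all other inner nodes from $h$. It reaches each node $f$ from $(v,f,i)$, where $v$ is an end of $f$ outside $I$. Every inner node transmits at most once. $\square$

For Mixedcast, add an edge of weight $0$ from every other node to $r$. Convergecast becomes free and Broadcast is unaffected, so the optimum is $\alpha$ for every $\gamma$.

### 4.2 Convergecast

We first construct an acyclic network in which it is hard to estimate the largest feasible collection of paths from a given node to $r$. Put
$$L=\Delta^2,\qquad K=m^L+Ln\,m^{L-1}.$$
All batteries equal $K$. An edge is *free*, *light* or *heavy* if its weight is $0$, $1$ or $K$, respectively. One use of a heavy edge exhausts its tail.

A *switch of size $M$* attached to a node $s$ has new nodes $a_1,\dots,a_{M+1}$ and $a'_1,\dots,a'_M$. It has a free edge $sa_1$ and, for each $1\le i\le M$:

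- a light edge $a_ia_{i+1}$;
- a free edge $sa'_i$;
- heavy edges $a'_ia_i$ and $a_ir$.

We call $a_{M+1}$ the *exit*. The switch can carry $M$ paths $s\,a'_i\,a_i\,r$ directly to $r$. Alternatively, it can carry up to $K$ paths to its exit along the light edges. It also has the following property.

> $(*)$ If a feasible collection of paths from $s$ to $r$ uses some edge $a_jr$, then at most $M$ of its paths enter the switch.

Indeed, $a_j$ is exhausted, so $a_ja_{j+1}$ is unused. Every path entering the switch therefore uses an edge $a_ir$ with $i\le j$ or an edge $a'_ia_i$ with $i>j$. These are $M$ heavy edges, and each carries at most one path.

We now define networks $N_0,\dots,N_L$. Each has an *entry* node, and all copies share the root $r$.

- $N_0$ is an entry with one heavy edge to $r$.
- For $j\ge1$, $N_j$ has a new entry, to which one switch of size $m^{j-1}$ is attached for each vertex of $\Gamma$. For each edge $uv$ of $\Gamma$ it has a separate copy of $N_{j-1}$. The entry of this copy receives free edges from the exits of the switches of $u$ and $v$.

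The network $N_L$ has size $O(Lnm^L)$, which is polynomial because $\Delta$ is constant.

**Lemma 4.3** *For $0\le j\le L$, the largest feasible collection of paths from the entry of $N_j$ to $r$ has size $\phi_j=m^j+j\alpha m^{j-1}$.*

**Proof:** The case $j=0$ is clear. Let $j\ge1$, assume the claim for $j-1$, and put $M=m^{j-1}$. Note that $\phi_j=\alpha M+m\phi_{j-1}$, that $M\le\phi_{j-1}$, and that $\phi_j\le K$.

For the lower bound, let $I$ be a maximum independent set. Send $M$ paths directly to $r$ through the switch of each vertex of $I$. For each edge of $\Gamma$, send $\phi_{j-1}$ paths through the switch of an end outside $I$, and then through that edge's copy of $N_{j-1}$. The light edges of these switches carry at most $\phi_j\le K$ paths, so the collection is feasible.

For the upper bound, take any feasible collection. Let $H$ be the set of vertices whose switches send a path directly to $r$, and let $m_H$ be the number of edges of $\Gamma$ inside $H$. Deleting an end of each such edge leaves an independent set, so $|H|\le\alpha+m_H$.

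By $(*)$, at most $|H|M$ paths enter the switches of $H$. Every other path enters one of the $m-m_H$ copies of $N_{j-1}$ whose edge has an end outside $H$. The total is therefore at most
$$(\alpha+m_H)M+(m-m_H)\phi_{j-1}\ \le\ \alpha M+m\phi_{j-1}=\phi_j.\qquad\square$$

To obtain a Convergecast instance, let $s$ be the entry of $N_L$, and add a free edge to $s$ from every node other than $s$ and $r$. A path from $s$ to $r$ extends to an in-arborescence with the same loads, by letting every node off the path point to $s$. Conversely, every in-arborescence contains a path from $s$ to $r$, and this path uses no added edge. Hence
$$k^*=\phi_L=Lm^{L-1}\left(\alpha+\frac mL\right).$$

Finally, $m\le\Delta n/2$ and $n\le(\Delta+1)\alpha$ give $m\le\Delta^2\alpha=L\alpha$. So the last factor lies in $[\alpha,2\alpha]$, which completes the proof of Theorem 1.3.

The network $N_L$ also shows that, unless P = NP, the guarantee $\lfloor k^*/16\rfloor$ stated in [13] for integral flows under battery constraints cannot hold for arbitrary weights.

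## 5 Conclusions

A single rounding of a scaled fractional solution proves the Single Topology half of the theorem of Nutov and Segal, with $\beta$ in place of $\beta^2$. It also proves the Multiple Topology half on suitably $\eta$-bounded instances. Without a restriction, that half fails unless P = NP.

Our results leave open Multiple Topology Broadcast at $\eta=1/2$ and Mixedcast for $1/3\le\eta\le1/2$. They do not rule out a logarithmic ratio for unrestricted Convergecast, as stated in [8]. Our reductions use general weights, so they also do not settle the case of weights given by distances in the plane.
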